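# A short convergence proof for correspondenceless scan-to-map-scan matching under monotonicity, and a counterexample without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filotheou (2021) states that a Fourier-based update drives the location estimate of a panoramic 2D LIDAR of known heading to the true location, with no condition on the map. In that generality the statement is false: near a corner of a square room the true location is unstable for every sufficiently large number of rays. The original argument treats each component of the next error as an increasing function of the same component of the present error. Under that hypothesis we prove the theorem by computing one flux, for any map and on any obstacle-free disc about the true location where the hypothesis holds. Without the hypothesis, for polygonal maps in which no ray ends at a vertex, local convergence holds exactly when one $2\times2$ determinant lies strictly between $0$ and $1$. In both convergent cases, sufficiently small disturbances give an ultimate error bound proportional to their size.

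*Keywords:* robot localisation, scan-to-map-scan matching, stability

## 1. Introduction

A robot that knows its heading can refine its location by comparing a measured range scan with one simulated in its map. Vasiljević et al. [1] do so without matching points: they repeatedly shift the estimate by the first Fourier coefficient of the range differences. Filotheou [2] extends the update to all headings. His main result, Theorem I, states that with exact ranges the estimate converges uniformly asymptotically to the true location.

That theorem cannot be proved as printed, because it fails in a square room (Proposition 1). Its proof relies on a monotonicity property which is asserted in the argument but absent from the statement. The convergence theorems below therefore carry hypotheses:

- Theorem 1 takes the monotonicity in the form in which [2] uses it. It reaches the full conclusion, with an exact rate, for an arbitrary map.
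- Theorem 2 drops the monotonicity. For polygonal maps in which no ray ends at a vertex, it proves local convergence in every case where it is true.

Both come from one fact: backing the sensor away along a ray lengthens that ray by the distance moved. No Lyapunov function or case analysis of signs is needed.

Section 2 fixes the problem and reviews earlier work. Section 3 states and proves the theorems. Section 4 gives two counterexamples, and Section 5 concludes.

## 2. The overall problem & current solutions

### 2.1. Problem and objective formulation

**Problem 1.** The obstacles of a planar environment form a known compact set $M$, the map. A sensor at an unknown location $l\notin M$, with known heading $\theta$, measures ranges along $N$ equally spaced rays covering $2\pi$. Given an estimate $\hat l[0]$ in a neighbourhood of $l$, drive the error $e=l-\hat l$ to zero.

### 2.2. Definitions

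**Definition 1** (ranges). Ray $n\in\{0,\dots,N-1\}$ has direction
$$v_n=-\big(\cos(\theta+2\pi n/N),\ \sin(\theta+2\pi n/N)\big).$$
Its range from a point $p\notin M$ is $d_n(p)=\min\{t>0:p+tv_n\in M\}$. The real scan consists of the $d_n(l)$, and the map-scan of the $d_n(\hat l)$.

**Definition 2** (admissible disc). A disc of errors $D=\{e:\|e\|_2<R\}$ is *admissible* if, for every $e\in D$, the point $l-e$ lies outside $M$ and all $N$ rays from it meet $M$. Throughout, $D$ is such a disc. Since $M$ is compact, the ranges are bounded and lower semicontinuous there, and hence integrable along segments. They may have jumps.

**Definition 3** (the update of [2]). Let $\hat l[k+1]=\hat l[k]+u$, where
$$u=\frac1N\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{bmatrix}\begin{bmatrix}\operatorname{Re}X_1\\ \operatorname{Im}X_1\end{bmatrix},\qquad X_1=\sum_{n=0}^{N-1}\big(d_n(l)-d_n(\hat l[k])\big)\exp(-2\pi i n/N).\tag{1}$$
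Regard $u$ as a function of the error and put $\delta(e)=e-u(e)$. Then $\delta(0)=0$ and
$$e[k+1]=\delta(e[k]).$$
As in [2], *uniform asymptotic convergence* means that $e=0$ is a uniformly asymptotically stable equilibrium of this system.

**Definition 4** (two forms of monotonicity).

**(M)** On $D$ we have $\delta(e)=(f(e_x),g(e_y))$ with $f$ and $g$ strictly increasing.

**(S)** For every sufficiently small initial error, the inequality
$$\frac{\delta_x(e[k+1])-\delta_x(e[k])}{e_x[k+1]-e_x[k]}>0\tag{2}$$
and its counterpart for $y$ each hold whenever their denominator is non-zero.

**Definition 5** (regular pose). Let $M$ be polygonal, that is, a finite union of segments meeting only at their endpoints, the vertices. The pose $(l,\theta)$ is *regular* if no ray from $l$ ends at a vertex. For a given $l$ this excludes finitely many headings.

### 2.3. State-of-the-art approaches

The update is due to [1] and, for general headings, to [2]. Filotheou and co-authors later extended correspondenceless matching of panoramic scans to the full pose [3, 4]. I know of no convergence proof other than that of [2], and of no earlier counterexample. References to [2] are to its arXiv version.

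The function $\delta$ and the idea of exploiting its monotonicity come from [2]. There, (2) is asserted without proof as inequality (25). Each coordinate is then handled as a scalar system: for instance, $\delta_x$ is taken to vanish whenever $e_x$ does, whatever $e_y$ may be. Condition (M) makes this usage explicit. It is stronger than (S), which does not suffice for general maps (Proposition 2).

Even granting (M), the argument of [2] has a gap. From its inequality (26), which says that a quotient is below $1$, it infers that the reciprocal exceeds $1$. This requires the quotient to be positive, and monotonicity of one coordinate does not give that, as $\delta_x=2e_x$ shows. Identity (6) below closes the gap by linking the two coordinates.

Theorem 2 uses two known tools. Derivatives of ray-cast ranges appear in Censi's accuracy bounds [5] and in recent work on identifiability [6]. Deducing convergence from the eigenvalues of a Jacobian is Ostrowski's classical argument [7, §10.1].

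## 3. The proposed proof

### 3.1. Without disturbances

**Theorem 1.** *Let the map, the heading and $N$ be arbitrary, and let (M) hold on $D$. Then there is $a\in(0,1)$ such that, for every $e[0]\in D$,*
$$e[k]=\big(a^k e_x[0],\ (1-a)^k e_y[0]\big).$$
*In particular the estimate converges uniformly asymptotically to $l$, and every step reduces the norm of a non-zero error.*

**Theorem 2.** *Let the ranges be differentiable at $l$. Let $A$ be the Jacobian of $\delta$ at $0$, and let $\Delta=\det A$.*

*(a) If $0<\Delta<1$, the estimate converges to $l$ uniformly asymptotically, at a geometric rate, from all sufficiently close initial estimates.*

*(b) At a regular pose in a polygonal map the ranges are differentiable, and uniform asymptotic convergence holds if and only if $0<\Delta<1$.*

*(c) At such a pose, (S) implies (M) on a smaller disc, and hence convergence.*

Subsection 3.3 proves both theorems.

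### 3.2. With disturbances

The proofs of Theorems 1 and 2(a) each provide a norm $|\cdot|$ and constants $\rho\in(0,1)$ and $R_0>0$ such that the ball $|e|<R_0$ lies in $D$ and
$$|\delta(e)|\le\rho|e|\qquad\text{for }|e|<R_0.\tag{3}$$
Scale the norm so that $|\cdot|\le\|\cdot\|_2$. In Theorem 1 it is the Euclidean norm, with $\rho=\max(a,1-a)$ and $R_0=R$.

**Theorem 3.** *Assume (3). At each step let the real and virtual ranges carry additive disturbances of size at most $W_r$ and $W_v$, where $W=W_r+W_v\le(1-\rho)R_0$. If $|e[0]|<R_0$, then for all $k$*
$$|e[k]|\le\rho^k|e[0]|+\frac{W}{1-\rho}.$$

This is the corresponding form of Theorem II of [2]. It is proved in subsection 3.4.

### 3.3. Proofs when disturbances are absent

Put $r_n(e)=d_n(l-e)-d_n(l)$. The angle addition formulas turn (1) into
$$u(e)=\frac1N\sum_n r_n(e)\,v_n.\tag{4}$$
Sliding the sensor along ray $n$ through free space does not move the endpoint of that ray. Hence
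$$r_n(e+tv_n)=r_n(e)+t\qquad\text{whenever } e,\ e+tv_n\in D.\tag{5}$$

**Proof of Theorem 1.** Take $e\in D$ with $e_xe_y\ne0$. Let $Q\subset D$ be the axis-parallel rectangle with opposite corners $0$ and $e$.

Slice $Q$ into chords parallel to $v_n$. The outward flux of the field $r_nv_n$ through $\partial Q$ is the integral, over the perpendicular offset of the chord, of the increase of $r_n$ along the chord. By (5) this increase is the chord's length, so the flux is the area of $Q$. By (4), the flux of $u$ is also the area of $Q$.

The identity field has flux twice the area, so $\delta=\mathrm{id}-u$ has flux equal to the area. Now compute this flux side by side from (M), using $f(0)=g(0)=0$, and divide by the area:
$$\frac{f(e_x)}{e_x}+\frac{g(e_y)}{e_y}=1.\tag{6}$$

Any two values of $e_x$ can be paired with one small $e_y$. So the first ratio is a constant $a$, and the second is $1-a$. Both are positive because $f$ and $g$ are strictly increasing. Thus $\delta(e)=(ae_x,(1-a)e_y)$ with $0<a<1$. This map sends $D$ into itself, and iterating it gives the theorem. ∎

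**Proof of Theorem 2.** By (5), the Jacobian $v_n\nabla r_n(0)^{\top}$ of $r_nv_n$ has trace $\langle\nabla r_n(0),v_n\rangle=1$. By (4), $\operatorname{tr}A=2-1=1$. The eigenvalues of $A$ are therefore
$$\tfrac12\pm\sqrt{\tfrac14-\Delta}.$$
For $\Delta\le0$ one of them is at least $1$. For $0<\Delta\le\frac14$ both lie in $(0,1)$. For $\Delta>\frac14$ both have modulus $\sqrt\Delta$. So the spectral radius is below $1$ exactly when $0<\Delta<1$.

(a) A matrix of spectral radius below $1$ has operator norm below $1$ for a suitable vector norm [7, §2.2]. Since $\delta(e)=Ae+o(|e|)$, inequality (3) holds in that norm on a small ball. There $|e[k]|\le\rho^k|e[0]|$.

(b) At a regular pose, ray $n$ meets the interior of a segment transversally. From all nearby locations it meets the same segment first. If $\nu_n$ is a normal to that segment, then for small $e$ we have exactly
$$r_n(e)=\frac{\langle\nu_n,e\rangle}{\langle\nu_n,v_n\rangle},\qquad\delta(e)=Ae,\qquad A=I-\frac1N\sum_n\frac{v_n\nu_n^{\top}}{\langle\nu_n,v_n\rangle}.\tag{7}$$
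Asymptotic stability then forces $A^k\to0$, and so $0<\Delta<1$. The converse is (a).

(c) The Cayley–Hamilton theorem gives $(I-A)A=\Delta I$, so $u(e[1])=\Delta\,e[0]$ for small $e[0]$. At $k=0$ the quotient in (2) equals $u_x(e[1])/u_x(e[0])$. For $e[0]=(0,\varepsilon)$ its numerator vanishes. By (S) its denominator must vanish too, which says $A_{12}=0$. Likewise $A_{21}=0$. Each diagonal entry of $A$ is then either $1$ or a value of the corresponding quotient, and so is positive. This is (M) near $0$. ∎

### 3.4. Proof when disturbances are present

By (4), the disturbances change $u$ by an average of vectors of length at most $W$. So $|e[k]|<R_0$ implies
$$|e[k+1]|\le\rho|e[k]|+W<R_0.$$
Induction and summation of the geometric series prove Theorem 3. ∎

### 3.5. Commentary

Condition (M) holds on every admissible disc in a circular room when $N\ge4$ is even. With the origin at the centre, the range from $p$ along $v_n$ minus the range along $-v_n$ is $-2\langle p,v_n\rangle$. Since $\frac1N\sum_nv_nv_n^{\top}=\frac12I$, formula (4) gives $\delta(e)=e/2$.

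The proof also shows that (M) is restrictive, since it forces $\delta$ to be linear and diagonal. For ordinary polygonal maps Theorem 2 is the relevant statement, and (7) computes its criterion from the wall normals. Theorem 2 is local. It does not claim a radius of convergence independent of $N$, and its exact criterion covers regular poses only.

## 4. A characterisation of the limitations

### 4.1. The unconditional theorem fails in a square room

**Proposition 1.** *Let $M$ be the square $|x|+|y|=1$, let $\theta=0$, and let $l=(s,0)$ with $s=0.98$. For every sufficiently large $N$ and every initial estimate $(x,0)$ with $s<x<1$, the error grows by a factor of at least $1.1$ per step until the estimate leaves the interior of the room.*

The ranges here are exact. The room is convex, so every interior estimate is admissible in the line-of-sight sense of [2]. The initial error may be arbitrarily small.

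**Proof.** By (4), $\delta(e)$ is the mean of the ray endpoints $l+d_n(l)v_n$ minus the mean of the endpoints $\hat l+d_n(\hat l)v_n$. The room and the set of directions are symmetric about the $x$-axis. So the mean endpoint seen from $(x,0)$ has the form $(c(x),0)$, the estimate stays on the axis, and
$$x[k+1]-s=c(x[k])-c(s).\tag{8}$$

Consider a ray from $(x,0)$ at angle $\phi\in[0,\pi]$. When it hits the wall $y\pm x=1$, its range is $(1\mp x)/(\sin\phi\pm\cos\phi)$. The abscissa of its endpoint is thus continuous and piecewise linear in $x$, with slope $\sin\phi/(\sin\phi\pm\cos\phi)$.

From $l$, the corner $(0,1)$ is seen at angle $\beta=\frac\pi2+\arctan s<\frac{3\pi}4$. The slope just to the right of $x=s$ is therefore
$$m(\phi)=\begin{cases}\dfrac{\sin\phi}{\sin\phi+\cos\phi},&0\le\phi\le\beta,\\[2ex]\dfrac{\sin\phi}{\sin\phi-\cos\phi},&\beta<\phi\le\pi.\end{cases}$$
As $x$ increases, a ray can only pass from the left wall to the right wall. Such a ray has $\frac\pi2<\phi<\frac{3\pi}4$, so its slope increases. Writing $\phi_n=-\pi+2\pi n/N$, we obtain
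$$c(x)-c(s)\ge a_N\,(x-s)\quad\text{for }s\le x<1,\qquad a_N=\frac1N\sum_nm(|\phi_n|).$$

The function $m$ is bounded and piecewise continuous. Its two branches have antiderivatives $\frac12\big(\phi\mp\ln(\sin\phi\pm\cos\phi)\big)$. Hence, as $N\to\infty$,
$$a_N\to a(s):=\frac1\pi\int_0^\pi m(\phi)\,d\phi=\frac12-\frac{\ln(\sin^2\beta-\cos^2\beta)}{2\pi}=\frac12+\frac1{2\pi}\ln\frac{1+s^2}{1-s^2}.$$
For $s=0.98$ the last fraction exceeds $49$, so $a(s)>1.11$. Thus $a_N\ge1.1$ for large $N$, and (8) finishes the proof. ∎

In a hall of side 20 m, this sensor stands 20 cm from each of two walls.

**Remark 1.** The failure does not depend on the special heading. Fix $s\in[0,1)$ and take any regular heading. The entries of $A$ in (7) are Riemann sums of bounded, piecewise continuous functions of $\phi\in[-\pi,\pi]$. The first diagonal integrand is $m(|\phi|)$, the off-diagonal ones are odd, and the trace is $1$. So $\Delta\to a(s)(1-a(s))$, uniformly over regular headings. Put $s_*=\sqrt{\tanh(\pi/2)}\approx0.958$, where $a(s_*)=1$. By Theorem 2(b), for large $N$ local convergence holds if $s<s_*$ and fails if $s>s_*$.

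### 4.2. The stepwise inequality does not suffice for curved walls

**Proposition 2.** *For every $N\ge9$ and every pose there is a map of smooth arcs for which (S) holds but the update has fixed points other than $l$ arbitrarily close to $l$.*

**Proof.** Write $e=(x,y)$, and let $v_n^\perp$ be $v_n$ rotated by $\pi/2$. At least five of these vectors are pairwise non-parallel. By the Vandermonde determinant, the $j$-th powers of $j+1$ pairwise non-proportional linear forms span the binary forms of degree $j$. We may therefore write
$$\psi(e):=\frac{xy^3}{3}-\frac{xy}{2}=\frac1N\sum_n\psi_n(\langle e,v_n^\perp\rangle),$$
where each $\psi_n(t)$ is a linear combination of $t^2$ and $t^4$.

Let $M$ consist of the arcs $\{l-tv_n^\perp+(1+\psi_n'(t))v_n:|t|\le R\}$. For small $R<1$ and $e\in D$, ray $n$ from $l-e$ meets only arc $n$, and
$$r_n(e)=\langle e,v_n\rangle+\psi_n'(\langle e,v_n^\perp\rangle).$$
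By (4), $u=e/2+(\partial_y\psi,-\partial_x\psi)$, so
$$\delta(x,y)=\big(x(1-y^2),\ y^3/3\big).$$
Along any run each coordinate is either constant or strictly monotone, which gives (S). Yet every error $(x,0)\in D$ is fixed. ∎

## 5. Conclusions

Theorem I of [2] is false without a condition on the geometry, however densely the room is sampled. Under the monotonicity (M) used in its proof, it follows from the flux of the update through one rectangle. At regular poses in polygonal maps, the infinitesimal form of the same identity shows that local convergence is equivalent to $0<\Delta<1$. In either convergent case, a geometric series bounds the effect of small disturbances.
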